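# Changepoint Detection under Arbitrary Covariate Drift: An I.I.D. Gaussian Guarantee Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-fitting reduces changepoint detection with a flexible learner to a prediction guarantee on the data at hand. Such guarantees are usually known only for i.i.d. samples with a convenient noise law. We show that this is enough. Suppose that a learner has squared error $d/m$ on $m$ i.i.d. observations with Gaussian noise of a large constant variance, with the usual failure probability, exponentially small in $d$. A black-box self-training scheme then attains error $O(d/n)$ for an arbitrary covariate sequence and arbitrary bounded martingale-difference noise. It needs no structure on the model class and no stability of the learner. It uses logarithmically many sequential fits, and we prove that both this number of rounds and the exponential confidence are necessary. The resulting changepoint procedure controls false detections under every exogenous covariate process. When the covariate laws overlap, it localizes a change of size $\Delta$ within $O((d+\log n)/\Delta)$ observations. Under drift, the order $d/\Delta$ cannot be improved.

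## 1 Introduction

The distribution of data collected over time can move for many reasons, and often only one of them matters. A population may age, or a sensor may become noisier, while the relation between covariates and response stays the same. Let $z_i=(X_i,Y_i)\in\mathcal X\times[0,1]$, $i=1,\dots,n$. We study the model

$$
\mathbb E[Y_i\mid X_1,\dots,X_n,Y_1,\dots,Y_{i-1}]=f_i^*(X_i),\qquad f_i^*=f^*_{\tau_k^*}\ \text{ for } i\in(\tau_{k-1}^*,\tau_k^*], \tag{1}
$$

where $f_i^*:\mathcal X\to[0,1]$ and $0=\tau_0^*<\tau_1^*<\dots<\tau^*_{K^*+1}=n$. The covariates may be deterministic, trending or strongly dependent. The variance and shape of the noise may vary with time and depend on the past. The goal is to find the changepoints $\tau_1^*,\dots,\tau_{K^*}^*$.

Qian, Wang, Wang and Zou (2024) showed that in-sample losses can mislead a changepoint search when the fitted model is flexible, and replaced them by cross-fitted losses. Their localization error is of order $d_{\mathsf{acc},n}/\Delta_k$, where $d_{\mathsf{acc},n}$ bounds the cumulative prediction error on a segment and $\Delta_k$ is the size of the change. Their theory has three requirements that matter here. Observations must be identically distributed between changepoints. The learner must be accurate on the actual data, including slightly contaminated segments. Under temporal dependence, the learner must also be stable.

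Results on learning algorithms seldom come in this form. They typically assume an i.i.d. sample, and often Gaussian noise. Departures can matter: Gaussian-likelihood Bayesian regression, for example, can be inconsistent under heteroscedasticity (Grünwald and van Ommen, 2017). The usual remedy is to redo the analysis for each learner. The obvious general alternative is to train on $o(\sqrt n)$ randomly chosen points, so that sampling with and without replacement cannot be distinguished. This turns an error of $d/n$ into roughly $d/\sqrt n$, and it does not correct the noise law.

This leads to our question: can a guarantee proved in the idealized model be carried over to model (1), for an arbitrary learner and with no loss of rate?

### 1.1 Our contributions

We answer this question affirmatively, and identify what such a transfer requires.

- **A black-box transfer theorem.** An i.i.d. guarantee with exponential confidence yields the same rate under model (1) (Theorem 1). The learner is trained on samples of doubling size. Each fit is used to make the next training sample resemble one from the idealized model.
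- **Matching lower bounds.** If the confidence exponent is below our requirement by a large constant factor, every black-box method needs exponentially many fits to be consistent. Even for learners with full exponential tails, logarithmically many sequential rounds are needed (Theorem 2).
- **Changepoint detection under drift.** We obtain disjoint intervals that each contain a change of the regression function, whatever the covariate process (Theorem 3). Under an overlap condition we recover the rate of Qian et al. (2024), and we show that under drift no estimator can improve its order (Theorem 4).

Dependent noise can be handled without algorithmic stability (Theorem 5). Unrestricted feedback from responses to covariates makes detection impossible (Proposition 2).

### 1.2 Related literature

**Changepoint detection with learners**: Besides Qian et al. (2024), classifier-based methods were developed by Londschien et al. (2023) and Kanrar et al. (2024). Cui et al. (2025) and Hore and Ramdas (2026a, b) give finite-sample guarantees for learned scores. These methods treat identically distributed or exchangeable segments as the null, so covariate drift counts as a change. Fryzlewicz (2024) allows general designs in linear models. Our search for short significant intervals follows that paper, Baranowski et al. (2019) and Pilliat et al. (2023).

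**Reductions between experiments**: Using a preliminary estimator to convert one experiment into another is a classical idea of Le Cam's theory; see Nussbaum (1996) and Grama and Nussbaum (1998), and Brown et al. (2002) for random designs. These equivalences hold in total variation. They need smoothness above $1/2$, which corresponds to $d=o(\sqrt n)$, and can fail at the boundary (Brown and Zhang, 1998). Efficient total-variation reductions appear in Brennan et al. (2018) and Lou et al. (2024). Axelrod et al. (2020) mix real and synthetic observations to enlarge a sample. Dughmi et al. (2025) compare i.i.d. and transductive learning.

We do not make the converted data close to ideal in total variation. We allow a divergence of order $d$, absorb it in the learner's confidence exponent, and iterate. To our knowledge, this is the first rate-preserving black-box transfer to model (1). It places no restriction on $d$ relative to $n$.

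### 1.3 Structure and notation

Section 2 describes the method and Section 3 its theory. Section 4 gives examples, Section 5 treats temporal dependence, and Section 6 concludes. Proofs are in the Supplementary Material.

Write $[n]=\{1,\dots,n\}$ and $\theta_i=f_i^*(X_i)$, and assume $n\ge2$. An interval $(a,b]$ contains the changepoint $\tau$ if $a<\tau<b$. It is *homogeneous* if it contains none. A *learner* $\mathcal A$ is a measurable, possibly randomized map from finite lists in $\mathcal X\times\mathbb R$ to functions $\mathcal X\to[0,1]$. The Rényi divergence of order two is $D_2(P\|Q)=\log\int(dP/dQ)^2\,dQ$, and it is at most $\chi^2(P\|Q)$. The standard normal density is $\phi$. All auxiliary randomness is independent of the data.

## 2 General methodology

### 2.1 Converting the responses

Let $\{Q_\theta:\theta\in[0,1]\}$ be the *reference family* of response laws under which the learner is known to work.

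We first round each $Y_i$ at random to a bit $B_i$, equal to one with probability $Y_i$. A *converter* is a randomized map that takes a bit $B$ and a pilot value $g\in[0,1]$ and returns a response $W$. Denote by $P_{\theta,g}$ the law of $W$ when $B\sim\mathrm{Ber}(\theta)$. We want $P_{\theta,g}$ to be much closer to $Q_\theta$ than $Q_g$ is.

**Example 1 (Gaussian reference).** Let $Q_\theta=\mathcal N(\theta,\sigma^2)$ with $\sigma\ge3$, and let $\psi(z)$ be $z$ clipped to $[-\sigma,\sigma]$. Draw $\xi\sim\mathcal N(0,1)$ and set

$$
W=\begin{cases}g+\sigma\xi&\text{with probability }\ \tfrac12\{1+(B-g)\psi(\xi)/\sigma\},\\ g-\sigma\xi&\text{otherwise.}\end{cases}
$$

The random sign flip is the skewing device of Azzalini (1985).

**Example 2 (Bounded reference).** Let $Q_\theta$ be the law on $\{-1,2\}$ with mean $\theta$, and draw $W\sim Q_B$. This choice suits learners that have been analyzed under bounded mean-zero noise.

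### 2.2 Self-trained fitting

Sampling indices with replacement gives i.i.d. covariates, whatever the original sequence. The difficulty is that a repeated index needs a fresh response, and only one was observed. We simulate the missing responses from the previous fit.

> **Algorithm 1 (Self-trained fit on an index set $I$).**
>
> *Input:* $(X_i,B_i)_{i\in I}$ with $N=|I|$, a uniformly random ordering of $I$, and $q\in(0,1/8]$.
>
> Set $g_0\equiv1/2$. For $t=1,2,\dots$, as long as $m=2^t\le qN$:
>
> 1. Draw $m$ i.i.d. uniform symbols from $[N]$. Replace the distinct symbols, in order of first appearance, by the next unused indices in the ordering. Call the resulting list $i_1,\dots,i_m$.
> 2. If $i_j$ appears for the first time, obtain $W_j$ by converting $B_{i_j}$ with pilot $g_{t-1}(X_{i_j})$. Otherwise draw $W_j\sim Q_{g_{t-1}(X_{i_j})}$.
> 3. Set $g_t=\mathcal A\big((X_{i_j},W_j)_{j\le m}\big)$.
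>
> *Output:* the last fit $\widehat f_I$ and the set $U$ of used indices.

There are at most $\log_2N$ fits. Their training sets have total size below $2qN$, so $|U|<N/4$. Each pilot is evaluated only at indices on which it was not trained.

### 2.3 Changepoint detection via held-out losses

> **Algorithm 2 (Detection with threshold $\gamma$).**
>
> 1. Give each index an independent uniform mark in $[0,1]$. Let $V$ be the set of indices with marks above $1/2$.
> 2. For each interval $I$, run Algorithm 1 with $I$ ordered by increasing marks. If $|I\setminus V|<|I|/4$, use $\widehat f_I\equiv1/2$ instead. Compute $L_I=\sum_{i\in I\cap V}\{B_i-\widehat f_I(X_i)\}^2$.
> 3. Call $(a,b]$ *significant* if $L_{(a,b]}-L_{(a,t]}-L_{(t,b]}>\gamma$ for some $a<t<b$.
> 4. Visit the significant intervals in order of increasing length. Keep $(a,b]$ if $\{a+1,\dots,b-1\}$ is disjoint from the corresponding set of every interval already kept.
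>
> *Output:* the kept intervals, their number $\widehat K$, and their midpoints $\widehat\tau_1<\dots<\widehat\tau_{\widehat K}$.

By construction, no fit uses an observation in $V$.

## 3 A unified theory

### 3.1 Self-training transfers the guarantee

In this subsection and the next, the covariates are held fixed.

**Condition 1 (Converter).** There are $\kappa_1,\kappa_2\in[0,1/2]$ such that, for all $\theta,g\in[0,1]$,

$$
D_2(P_{\theta,g}\|Q_\theta)\le\kappa_1(\theta-g)^2,\qquad D_2(Q_g\|Q_\theta)\le\kappa_2(\theta-g)^2 .
$$

We write $\kappa=\kappa_1+q\kappa_2$.

**Lemma 1.** *Under model (1), given the covariates, the bits $B_i$ are independent with laws $\mathrm{Ber}(\theta_i)$. Condition 1 holds with $(\kappa_1,\kappa_2)=(3\sigma^{-4},\sigma^{-2})$ in Example 1 and with $(\kappa_1,\kappa_2)=(0,1/2)$ in Example 2.*

An *ideal sample* of size $m$ on $I$ is a list $(X_{i_j},W_j)_{j\le m}$ in which the $i_j$ are i.i.d. uniform on $I$ and, given them, the $W_j\sim Q_{\theta_{i_j}}$ are independent.

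**Condition 2 (Accuracy on ideal samples, with parameters $d\ge1$ and $u$).** For every $m\le qN$, the fit $\widehat f$ of $\mathcal A$ to an ideal sample of size $m$ satisfies

$$
\frac1N\sum_{i\in I\setminus\{i_1,\dots,i_m\}}\{\widehat f(X_i)-\theta_i\}^2\le\frac dm \tag{2}
$$

with probability at least $1-e^{-u}$.

For homogeneous $I$, an ideal sample is an i.i.d. sample from the reference regression model, with the empirical distribution of $(X_i)_{i\in I}$ as its covariate law. Any $L_2$ risk bound of this form that is valid for all covariate laws therefore implies Condition 2. Errors at the training indices are not counted, so the learner may interpolate.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold with $u\ge8\kappa d$. Then the output of Algorithm 1 satisfies*

$$
\sum_{i\in I\setminus U}\{\widehat f_I(X_i)-\theta_i\}^2\le\frac{2d}{q}
$$

*with probability at least $1-(\log_2N)e^{-u/4}$.*

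A second run with the ordering reversed uses indices disjoint from $U$. Using it to predict on $U$ gives cross-fitted predictions on all of $I$, with total squared error at most $4d/q$ and at most twice the failure probability.

For the bounded reference, any guarantee with $u\ge cd$ transfers, by taking $q=\min(c/4,1/8)$. For the Gaussian reference with $q=\sigma^{-2}$, the requirement reads

$$
u\ge32\,d/\sigma^4. \tag{3}
$$

Gaussian oracle inequalities usually have $u=d/(C\sigma^2)$, with $C$ independent of $\sigma$ (Wainwright, 2019, Chapters 13–14). Then (3) holds as soon as $\sigma^2\ge32C$.

The idea of the proof is as follows. At a stage of size $m$, the pilot has mean squared error $O(d/m)$. The converter suppresses this error by the factor $\kappa_1$, and only a fraction of about $q$ of the responses is simulated. The training sample is therefore within divergence $O(\kappa d)$ of an ideal one. That divergence is too small to make an event of probability $e^{-u}$ likely.

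**Example 3 (Direct fitting can fail).** Let $\mathcal X=I=[N]$, $X_i=i$ and $\theta_i=1/2$. On a sample of size $m$, let the learner return the constant $1/2$ if some covariate is repeated, and $\frac12+\frac12\sqrt{m/N}$ otherwise. For $m\ge2$, an ideal sample has no repeats with probability at most $e^{-m^2/(4N)}$. Hence Condition 2 holds with $u=d$ for every $d\ge1$. Yet the fit to any half of the real data has mean squared error $1/8$.

### 3.2 Exponential confidence and repeated fitting are necessary

Let $\mathcal X=I=[N]$ and $X_i=i$, with independent responses $Y_i\sim\mathrm{Ber}(\theta_i)$. A *black-box procedure* sees the data, calls the learner on lists of its choice, and returns an estimate $\widehat\theta$. It has $r$ *rounds* if its calls form $r$ batches, each chosen using only the data, its own randomness and the answers to earlier batches.

As in the structure-agnostic framework of Balakrishnan et al. (2023), the procedure knows nothing about the learner beyond its guarantee. We use the Gaussian reference, and put $c_\sigma=(600\sigma^2)^{-2}$ and $\ell=\lceil(600\sigma)^2\rceil$.

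**Theorem 2.** *Fix a black-box procedure that makes at most $M$ calls.*

*(a) Let $1\le d\le N$. There are $\theta$ and a learner satisfying Condition 2 with $u=c_\sigma d-\log3$ such that*

$$
\mathbb P\Big\{\sum_i(\widehat\theta_i-\theta_i)^2\ge N/64\Big\}\ge1-(M+2)e^{-c_\sigma d}.
$$

*(b) Suppose that the procedure has $r\ge1$ rounds, and let $2\sigma^2\le d\le N_0:=\lfloor N\ell^{-r-1}\rfloor$. There are $\theta$ and a learner satisfying Condition 2 with parameters $(y,y/\sigma^2)$ for every $y\ge d$ such that*

$$
\mathbb P\Big\{\sum_i(\widehat\theta_i-\theta_i)^2\ge N_0/64\Big\}\ge1-(M+2)\,r\,e^{-d/\sigma^2}.
$$

Part (a) shows that (3) has the right order in both $d$ and $\sigma$.

Now fix $\sigma$ and allow $e^{o(d)}$ calls. By part (b), no one-round method is consistent for all accurate learners. This covers ordinary cross-fitting, bagging and any one-shot preprocessing of the responses. Attaining total error $O(d)$ takes a number of rounds of order $\log(N/d)$. Algorithm 1 matches this order when $d$ is known: its stages with $2^t\le d$ can be skipped, since the constant $1/2$ satisfies (2) there.

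### 3.3 Theoretical guarantees for changepoint detection

**Condition 3 (Accuracy on homogeneous intervals).** With probability at least $1-p_n$ over the covariates, Condition 2 holds on every homogeneous interval, with common parameters satisfying $u\ge\max(8\kappa d,16\log n)$.

Nothing is assumed about the learner on intervals that contain a change.

Let $\mu_i$ be the law of $X_i$. We measure the signal in an interval by

$$
\mathcal E(I)=\inf_g\sum_{i\in I}\int(g-f_i^*)^2\,d\mu_i ,
$$

where the infimum is over all measurable $g$. This is the oracle excess loss of Qian et al. (2024) for an unrestricted model space. It vanishes when the covariates before and after a change have disjoint supports, since one regression function then explains both regimes.

We call an interval $I$ containing exactly one changepoint *informative* in either of two cases.

- **(A)** The covariates $(X_i)_{i\in I}$ are independent, and $\mathcal E(I)\ge200\gamma$.
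- **(B)** Some class $\mathcal G$ contains the constant $1/2$ and all outputs of the learner, and $\inf_{g\in\mathcal G}\sum_{i\in I\cap V}\{g(X_i)-\theta_i\}^2>5\gamma$.

Case (A) allows any learner, and case (B) allows any covariates.

**Theorem 3.** *Suppose that model (1) and Conditions 1 and 3 hold, and let $\gamma\ge6d/q+18\log n$. With probability at least $1-p_n-7/n$, Algorithm 2 has both of the following properties.*

*(i) Every kept interval contains a changepoint. In particular, $\widehat K\le K^*$.*

*(ii) Whenever $\tau_k^*$ lies in an informative interval of length*

$$
h_k\le\tfrac12\min(\tau_k^*-\tau_{k-1}^*,\ \tau_{k+1}^*-\tau_k^*),
$$

*some kept interval of length at most $h_k$ contains $\tau_k^*$ and no other changepoint.*

Property (i) needs no assumption on the drift or dependence of the covariates, and no minimal spacing. To state a rate, suppose that

$$
\mathcal E\big((\tau_k^*-h,\tau_k^*+h]\big)\ge h\Delta_k/4 \tag{4}
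$$

whenever this interval lies within $(\tau_{k-1}^*,\tau_{k+1}^*]$. For instance, suppose that $\mu_i\ge w\nu$ for all $i$, where $w>0$ and $\nu$ is a probability measure. Then (4) holds with $\Delta_k=2w\int(f^*_{\tau_k^*}-f^*_{\tau_k^*+1})^2d\nu$, however the remaining mass moves.

**Corollary 1.** *In the setting of Theorem 3, suppose that the covariates are independent and that (4) holds for every $k$. Put $r_k=\lceil800\gamma/\Delta_k\rceil$, and suppose that both segments adjacent to each $\tau_k^*$ have length at least $4r_k$. Then, with probability at least $1-p_n-7/n$,*

$$
\widehat K=K^*\qquad\text{and}\qquad|\widehat\tau_k-\tau_k^*|\le r_k\quad\text{for all }k .
$$

This follows by applying Theorem 3 to the intervals $(\tau_k^*-r_k,\tau_k^*+r_k]$.

With stationary covariates, a refinement step can remove the model complexity from the localization error; see Xu et al. (2024) for linear models. Under drift this is impossible in general, however long the segments are.

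**Theorem 4.** *Let $k\ge12$ be an integer, $0<\Delta\le1/4$, $h_0=\lfloor k/(24\Delta)\rfloor$ and $n\ge12h_0$. There are a known class of $2^k+1$ functions and known laws of independent covariates with the following property. For every estimator $\widehat\tau$, there is an instance of (1) with regression functions in this class and one changepoint $\tau^*\in[n/3,2n/3]$, satisfying (4) with $\Delta_1=\Delta$, such that*

$$
\mathbb P(|\widehat\tau-\tau^*|\ge h_0/2)\ge2/5 .
$$

By Proposition 1 below, this class admits a learner satisfying Condition 3 with $d\asymp k+\log n$. The rate in Corollary 1 is therefore minimax for it when $k\ge\log n$.

## 4 Applications

We check that Condition 2 gives the familiar rates in two standard models. The estimator below could also be analyzed directly under (1). It serves to show what must be verified for a new learner, namely one calculation with i.i.d. Gaussian data.

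**Proposition 1.** *Let $\mathcal F_0$ be a finite class of $[0,1]$-valued functions that approximates each $f_i^*$ within $\varepsilon$ in supremum norm. With the Gaussian reference, least squares over $\mathcal F_0$ satisfies Condition 2 on every homogeneous interval, for all covariates, with $u=d/(34\sigma^2)$, provided that*

$$
d\ge68\sigma^2\log|\mathcal F_0|+13n\varepsilon^2 .
$$

Thus $\sigma=33$ ensures (3), and Condition 3 holds with $p_n=0$ once $d$ also exceeds a constant multiple of $\log n$.

**High-dimensional models.** Let $\mathcal X=[-1,1]^p$ and $f^*(x)=G(x^\top\beta)$, where $G:\mathbb R\to[0,1]$ is a known $1$-Lipschitz link, $\|\beta\|_0\le s$ and $\|\beta\|_\infty\le1$. A grid with $\varepsilon=n^{-1/2}$ gives localization error $O(s\log(pn)/\Delta_k)$. No eigenvalue condition is needed.

**Nonparametric models.** For a Hölder ball of smoothness $\alpha$ on $[0,1]^p$, there are nets with $\log|\mathcal F_0|=O(\varepsilon^{-p/\alpha})$. Balancing the two terms gives localization error $O(n^{p/(2\alpha+p)}/\Delta_k)$.

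## 5 Extension to temporally dependent data

Model (1) already allows dependent covariates and conditional heteroscedasticity. To accommodate autocorrelated noise, we thin the data. Fix $v\ge1$, let $n'=\lfloor n/v\rfloor\ge2$, and define

$$
\delta_v=\sum_{i=v,2v,\dots,n'v}\mathbb E\Big|\mathbb E[Y_i\mid X_1,\dots,X_n,Y_{i-v},Y_{i-2v},\dots]-f_i^*(X_i)\Big| .
$$

**Theorem 5.** *Apply Algorithm 2 to $(z_v,z_{2v},\dots,z_{n'v})$, and read the conditions and conclusions of Theorem 3 on this subsequence. The conditional mean assumption in (1) can be relaxed in either of two ways.*

*(a) It can be dropped, at the cost of adding $\delta_v$ to the failure probability.*

*(b) It can be replaced by $\mathbb E[Y_i\mid X_i]=f_i^*(X_i)$, at the cost of adding $2n'\beta(v)$, where $\beta(\cdot)$ is the absolute regularity coefficient of $(z_i)$. Independence is then not required in case (A).*

Suppose, for example, that the noise is centered and independent of the covariates, with cumulative $L_2$ functional dependence measure $\Theta(v)$ (Wu, 2005). Then $\delta_v\le n\Theta(v)$. Under geometric decay, $v\asymp\log n$ suffices, and the localization error on the original time scale is multiplied by $v$. No stability of the learner is needed.

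Part (b) allows feedback from responses to later covariates, provided that the joint process mixes. Some restriction on feedback is unavoidable.

**Proposition 2.** *For even $n$, there is a law satisfying $\mathbb E[Y_i\mid X_1,\dots,X_i,Y_1,\dots,Y_{i-1}]=1/2$ for all $i$ that is a mixture of instances of (1). Each instance has deterministic covariates in $[0,1]$, a single change from a threshold function to the constant $1/2$, and $\mathcal E((0,n])=n/16$.*

A procedure that controls false detections under arbitrary feedback thus has no guaranteed power beyond its level, even against a large change in a one-parameter class.

## 6 Concluding remarks

For changes in a regression function, a learner needs to be analyzed only once, on i.i.d. data with convenient noise. Several limitations remain.

First, the guarantee must hold at the empirical covariate distribution. A result proved only for Gaussian covariates does not directly qualify. Second, the responses are bounded, and rounding gives up any benefit from a small noise variance. Third, the threshold $\gamma$ needs an upper bound on $d$, as does the penalty in the theory of Qian et al. (2024).

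Finally, our constants are large and we have not studied the method numerically. It would be useful to know how much of the constant-factor loss in Theorem 1 is intrinsic.

---

# Supplementary Material

## S1 Theoretical proofs

We use the inequalities of Hoeffding, Chernoff and McDiarmid in their standard forms (Boucheron et al., 2013).

### S1.1 Proof of Lemma 1

Condition on the covariates, on $Y_1,\dots,Y_{i-1}$ and on the earlier rounding variables. By (1), $B_i=1$ with probability $\theta_i$. This proves the first claim.

In Example 2, $Q_\theta$ is affine in $\theta$, so $P_{\theta,g}=Q_\theta$. Also,

$$
\chi^2(Q_g\|Q_\theta)=\frac{(\theta-g)^2}{(1+\theta)(2-\theta)}\le\frac{(\theta-g)^2}2 .
$$

In Example 1, $D_2(Q_g\|Q_\theta)=(\theta-g)^2/\sigma^2$. Put $h=(\theta-g)/\sigma$, so that $|h|\le1/\sigma\le1/3$. Since $\psi$ is odd, $(W-g)/\sigma$ has density $p(z)=\phi(z)\{1+h\psi(z)\}$. The target density is $\phi_h(z)=\phi(z-h)$.

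Let $p_0(z)=\phi(z)(1+hz)$ and $\|F\|^2=\int F^2/\phi_h$. Using $\int p_0=1$ and $\phi(z)^2/\phi_h(z)=e^{h^2}\phi(z+h)$, we get

$$
\|p_0-\phi_h\|^2=e^{h^2}\mathbb E\{1+h(\xi-h)\}^2-1=e^{h^2}(1-h^2+h^4)-1\le e^{h^2}h^4 .
$$

Next, $|z-\psi(z)|\le z^2/(4\sigma)$ and $\mathbb E(\xi-h)^4\le4$, so

$$
\|p-p_0\|^2\le e^{h^2}h^2/(4\sigma^2).
$$

The triangle inequality gives

$$
\chi^2(P_{\theta,g}\|Q_\theta)=\|p-\phi_h\|^2\le\tfrac94e^{1/9}h^2/\sigma^2\le3(\theta-g)^2/\sigma^4 .\qquad\square
$$

### S1.2 Proof of Theorem 1

If $qN<2$, no stage is run and the error is at most $N/4\le2d/q$. Otherwise let $T$ be the last stage. Let $G_t$ be the event that $g_t$ satisfies (2) with the indices and sample size of stage $t$, and let $G_0$ be the sure event.

Fix $t$ and put $m=2^t$. Let $\mathcal H$ be the $\sigma$-field generated by the symbols, indices, bits, responses and fits of the earlier stages. Write $e_i=\{g_{t-1}(X_i)-\theta_i\}^2\in[0,1]$. On $G_{t-1}$,

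$$
\sum_{i\text{ unused before stage }t}e_i\le2Nd/m. \tag{S1}
$$

For $t=1$ this holds because $d\ge1$.

*Step 1: A reference law.* Let $\mathbb Q$ be the law of stages $1,\dots,t$ when the responses of stage $t$ are instead drawn independently from $Q_{\theta_{i_j}}$, with everything else unchanged.

The pattern of repeats in $(i_1,\dots,i_m)$ is that of $m$ uniform draws from $N$ objects. Given the symbols of all stages, the distinct indices of stage $t$ occupy fixed positions of a uniform ordering. They therefore form a uniform tuple of distinct elements of $I$. Hence $(i_1,\dots,i_m)$ is marginally i.i.d. uniform on $I$.

Under $\mathbb Q$, the sample of stage $t$ is thus marginally an ideal sample. The event $G_t$ depends only on this sample, its indices and the learner's fresh randomness. Condition 2 gives

$$
\mathbb Q(G_t^c)\le e^{-u}. \tag{S2}
$$

*Step 2: The likelihood ratio.* Let $\Lambda=d\mathbb P/d\mathbb Q$ on the $\sigma$-field generated by $\mathcal H$ and the symbols, indices, responses and fit of stage $t$. Let $k_a$ be the number of occurrences of symbol $a\in[N]$. When $k_a\ge1$, let $i(a)$ be the index that replaces it.

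The bits used at stage $t$ have not been seen before. Given $\mathcal H$, the symbols and the indices, the responses are therefore independent under $\mathbb P$. Each has a law of the form $P_{\theta,g}$ at a first appearance and $Q_g$ at a repeat. By Condition 1,

$$
\mathbb E_{\mathbb Q}[\Lambda^2\mid\mathcal H,\text{symbols, indices}]\le\prod_{a:k_a\ge1}\exp\big[\{\kappa_1+(k_a-1)\kappa_2\}\,e_{i(a)}\big].
$$

Given $\mathcal H$ and the symbols, reveal the new indices one at a time. Each is uniform over at least $3N/4$ unused indices. On $G_{t-1}$, by (S1), the conditional mean of $e_{i(a)}$ is at most $\eta:=8d/(3m)$.

For $x\in[0,1]$, convexity gives $\exp(\lambda x)\le1+x(e^\lambda-1)$. Averaging over the indices therefore bounds the product by $\prod_{a\in[N]}F(k_a)$, where

$$
F(0)=1,\qquad F(k)=1+\eta\{e^{\kappa_1+(k-1)\kappa_2}-1\}\quad(k\ge1).
$$

Multinomial counts are negatively associated, so $\mathbb E\prod_aF(k_a)\le\prod_a\mathbb EF(k_a)$ for every nonnegative nondecreasing $F$ (Joag-Dev and Proschan, 1983).

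Put $x=m/N\le q\le1/8$. We have $\mathbb P(k_a\ge j)\le x^j/j!$, and $e^y-1\le1.3y$ on $[0,1/2]$. Summing the increments of $F$,

$$
\mathbb EF(k_a)-1\le1.3\,\eta\Big\{x\kappa_1+\kappa_2\sum_{j\ge2}\frac{x^j}{j!}e^{(j-1)/2}\Big\}\le1.3\,\eta\,(x\kappa_1+1.1x^2\kappa_2)\le\tfrac32\eta x\kappa .
$$

Consequently,

$$
\mathbb E_{\mathbb Q}[\Lambda^2\mathbf 1_{G_{t-1}}]\le\exp(\tfrac32\eta m\kappa)=e^{4\kappa d}. \tag{S3}
$$

*Step 3: Conclusion.* By the Cauchy–Schwarz inequality, (S2) and (S3),

$$
\mathbb P(G_{t-1}\cap G_t^c)\le e^{2\kappa d-u/2}\le e^{-u/4}.
$$

Summing over $t\le T\le\log_2N$ bounds $\mathbb P(G_T^c)$. On $G_T$, the squared error outside $U$ is at most $Nd/2^T$. This is less than $2d/q$, because $2^{T+1}>qN$. $\square$

### S1.3 Proof of Theorem 2

Let the $Y_i$ be independent fair bits and the $s_i$ independent uniform signs, independent of $Y$. Set $\theta_i=Y_i$ if $s_i=1$, and $\theta_i=1/2$ otherwise. Given $\theta$, the $Y_i$ are independent with laws $\mathrm{Ber}(\theta_i)$, and $s$ is a function of $\theta$. We construct a learner for each $\theta$. It suffices to prove the probability bounds on average over $\theta$.

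Put $\rho=1/(300\sigma^2)$, so that $c_\sigma=\rho^2/4$. Call $S\subset[N]$ *balanced* if $\sum_{i\in S}s_i\le\rho|S|$. By Hoeffding's inequality, this fails with probability at most $e^{-2c_\sigma|S|}$.

For a list of $m$ pairs, put $\lambda_S=m|S|/N$, and let $n_S$ be the number of pairs with covariate in $S$. Define

$$
T_S=-\sum_i s_i\cos\{(w_i-\tfrac12)/\sigma\}.
$$

The sum is over the distinct covariates $i\in S$ in the list, and $w_i$ is the response at the first appearance of $i$. The list *passes on* $S$ if $n_S\le2\lambda_S$ and $T_S\ge\rho\lambda_S$.

**Lemma S1.**

*(i) If $S$ is balanced, an ideal sample of size $m\le N/2$ fails to pass on $S$ with probability at most $3e^{-c_\sigma\lambda_S}$.*

*(ii) A list that is independent of $(s_i)_{i\in S}$ passes on $S$ with probability at most $e^{-c_\sigma\lambda_S}$, conditionally on the list.*

*(iii) If $(Y,\widehat\theta)$ is independent of $(s_i)_{i\in S}$, then $\sum_{i\in S}(\widehat\theta_i-\theta_i)^2\ge|S|/64$ with probability at least $1-e^{-|S|/8}$.*

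*Proof.* (i) Let $c_1=\cos\{1/(2\sigma)\}$. When $w_i\sim\mathcal N(\theta_i,\sigma^2)$, the term of $T_S$ for $i$ has mean

$$
e^{-1/2}\Big\{\frac{1-c_1}2-s_i\frac{1+c_1}2\Big\}.
$$

Since $e^{-1/2}(1-c_1)/2\ge0.03/\sigma^2=9\rho$, these means average at least $8\rho$ over a balanced set.

By Chernoff's inequality, $n_S\in[\lambda_S/2,2\lambda_S]$ except with probability $2e^{-\lambda_S/8}$. Condition on such a value, and note that $n_S\le|S|$. Each $i\in S$ appears with the same probability, which is at least $n_S/(2|S|)$. Hence $\mathbb ET_S\ge4\rho n_S$.

The $n_S$ pairs are i.i.d., and changing one of them changes $T_S$ by at most $4$. Since $\rho\lambda_S\le2\rho n_S$, McDiarmid's inequality gives

$$
\mathbb P(T_S<\rho\lambda_S)\le e^{-\rho^2n_S/2}\le e^{-c_\sigma\lambda_S}.
$$

(ii) If $n_S\le2\lambda_S$, then $T_S$ is a sum of at most $2\lambda_S$ independent signs with coefficients in $[-1,1]$. Apply Hoeffding's inequality.

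(iii) Given $(Y,\widehat\theta)$, each $\theta_i$ with $i\in S$ takes one of two values at distance $1/2$, independently and with equal probabilities. Its squared error is at least $1/16$ with probability at least $1/2$. By Hoeffding's inequality, this happens for at least $|S|/4$ indices, except with probability $e^{-|S|/8}$. $\square$

*Proof of part (a).* If $[N]$ is not balanced, let the learner always return $\theta$. Otherwise let it return $\theta$ when $m>d$ and the list passes on $[N]$, and the constant $1/2$ in all other cases. Inequality (2) is automatic for $m\le d$. For $m>d$, Lemma S1(i) bounds its failure probability by $3e^{-c_\sigma d}$.

Run the procedure against a dummy learner that always returns $1/2$. Its calls and output are then, jointly with $Y$, independent of $s$. This run agrees with the true run unless $[N]$ is unbalanced or some call with $m>d$ passes. By Lemma S1(ii), this has probability at most $(M+1)e^{-c_\sigma d}$. Lemma S1(iii), applied to the dummy run, completes the proof.

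*Proof of part (b).* Choose disjoint sets $S_1,\dots,S_{r+1}\subset[N]$ with $|S_j|=\ell^{r+1-j}N_0$. Write $\lambda_j=\lambda_{S_j}$, so that $\lambda_j=\ell\lambda_{j+1}$. Note that $c_\sigma\ell\ge\sigma^{-2}$.

If one of $S_1,\dots,S_r$ is unbalanced, let the learner always return $\theta$. This has probability at most $re^{-d/\sigma^2}$. Otherwise the learner uses the following rule.

- Outside $S_2\cup\dots\cup S_{r+1}$, it returns $\theta$.
- On $S_{j+1}$, it returns $\theta$ if $\lambda_{j+1}>d$ and the list passes on $S_j$. If not, it *withholds* $S_{j+1}$ and returns $1/2$ there.

We first verify Condition 2. If $S_{j+1}$ is the largest withheld set, then $m$ times the mean squared error is at most $\frac14\sum_{i>j}\lambda_i\le\lambda_{j+1}/2$. Suppose that this error exceeds $y\ge d$. Then $\lambda_{j+1}>2y$, so the list failed on a set $S_j$ with $\lambda_j>2\ell y$. By Lemma S1(i), the probability of this is at most

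$$
3\sum_{i\ge0}\exp(-2^{i+1}y/\sigma^2)\le e^{-y/\sigma^2},
$$

where we used $y\ge2\sigma^2$.

Now run the procedure against a dummy learner that follows the two-part rule, but in round $j$ always withholds $S_{j+1},\dots,S_{r+1}$. Its answers in round $j$ do not use the signs on these sets. By induction, the calls of round $j$ are independent of the signs on $S_j\cup\dots\cup S_{r+1}$. Likewise, $(Y,\widehat\theta)$ is independent of the signs on $S_{r+1}$.

When $S_1,\dots,S_r$ are balanced, the dummy and true runs can first differ in round $j$ only if a call passes on some $S_i$ with $j\le i\le r$ and $\lambda_{i+1}>d$. By Lemma S1(ii), the total probability of this is at most $Mre^{-c_\sigma\ell d}\le Mre^{-d/\sigma^2}$.

Finally, apply Lemma S1(iii) to $S_{r+1}$ in the dummy run, and use $e^{-N_0/8}\le e^{-d/\sigma^2}$. $\square$

### S1.4 Proof of Theorem 3

Put $x=3\log n$ and $\bar d=2d/q+6\log n$. Then $x\le\bar d/2$ and $3\bar d\le\gamma$. Define

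$$
R_I=\sum_{i\in I\cap V}\{\widehat f_I(X_i)-\theta_i\}^2,\qquad L_I^*=\sum_{i\in I\cap V}(B_i-\theta_i)^2 .
$$

There are at most $n^2$ intervals.

*Step 1: Homogeneous intervals.* Except with probability $p_n+1/n$, the conclusion of Theorem 1 holds on all homogeneous intervals. Also, $\mathbb P(|I\setminus V|<|I|/4)\le e^{-|I|/8}$. Except with a further probability $1/n$, the constant fit is therefore substituted only when $|I|<24\log n$, in which case $R_I\le6\log n$. Hence $R_I\le\bar d$ for all homogeneous $I$.

*Step 2: Held-out losses.* Condition on the covariates, the marks, the randomness of Algorithm 1 and the bits outside $V$. The fits are then fixed, and

$$
L_I-L_I^*=R_I-Z_I,\qquad Z_I=2\sum_{i\in I\cap V}\{\widehat f_I(X_i)-\theta_i\}(B_i-\theta_i).
$$

Hoeffding's lemma gives $\mathbb Ee^{\pm Z_I}\le e^{R_I/2}$. By Markov's inequality, except with probability $2/n$,

$$
\tfrac12R_I-x\le L_I-L_I^*\le\tfrac32R_I+x\qquad\text{for all }I. \tag{S4}
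$$

In particular, $-\bar d/2\le L_I-L_I^*\le2\bar d$ for homogeneous $I$.

The loss $L^*$ is additive over intervals. Splitting a homogeneous interval therefore reduces $L$ by at most $3\bar d\le\gamma$, so no homogeneous interval is significant. This proves (i).

If $I$ contains exactly one changepoint, splitting there reduces $L$ by at least $R_I/2-9\bar d/2$. Hence $I$ is significant whenever $R_I>5\gamma$.

*Step 3: Informative intervals.* In case (B), $R_I>5\gamma$ by definition.

In case (A), let $I_-$ and $I_+$ be the parts of $I$ before and after the change, with regression functions $f_-$ and $f_+$. Let $\nu=\sum_{i\in I}\mu_i$ and $p_i=d\mu_i/d\nu$, so that $\sum_ip_i=1$. For $i\in I_-$ and $j\in I_+$, set

$$
w_{ij}=\int(f_--f_+)^2p_ip_j\,d\nu .
$$

Every row sum and column sum of $(w_{ij})$ is at most one. For $A,A'\ge0$ with $A+A'>0$,

$$
\min_y\{A(y-f_-)^2+A'(y-f_+)^2\}=\frac{AA'}{A+A'}(f_--f_+)^2 .
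$$

Applying this pointwise shows that $\mathcal E(I)=\sum_{i,j}w_{ij}$. Since $\sum_{i\in I\cap V}p_i\le1$, it also shows that, for every $g$,

$$
\sum_{i\in I\cap V}\int(g-f_i^*)^2d\mu_i\ge\Sigma_2:=\sum_{i\in I_-\cap V}\ \sum_{j\in I_+\cap V}w_{ij}. \tag{S5}
$$

If $\Sigma$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^{-\Sigma}\le e^{-\mathbb E\Sigma/2}$. Hence $\Sigma\ge\mathbb E\Sigma/2-x$ except with probability $e^{-x}$. We use this three times.

1. The marks on $I_-$ give $\Sigma_1:=\sum_{i\in I_-\cap V}\sum_{j\in I_+}w_{ij}\ge\mathcal E(I)/4-x$.
2. Given these, the marks on $I_+$ give $\Sigma_2\ge\Sigma_1/4-x$.
3. By Lemma 1, the pairs $(X_i,B_i)$ with $i\in I$ are independent. Given the marks, the randomness of Algorithm 1 and the pairs in $I\setminus V$, the fit is fixed, and the covariates in $I\cap V$ are independent with laws $\mu_i$. By (S5), $R_I\ge\Sigma_2/2-x$.

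Together these give $R_I\ge\mathcal E(I)/32-2x>5\gamma$. The failure probability, summed over all intervals of type (A), is at most $3/n$.

*Step 4: Selection.* An informative interval of length $h_k$ containing $\tau_k^*$ is significant. It is therefore either kept or blocked by a kept interval of length at most $h_k$. In both cases, there is a kept interval of length at most $h_k$ whose interior points are all at distance less than $2h_k$ from $\tau_k^*$. By (i) it contains a changepoint, and by the spacing assumption that changepoint can only be $\tau_k^*$.

The failure probabilities sum to at most $p_n+7/n$. $\square$

### S1.5 Proof of Theorem 4

Let $\mathcal X=\{0,1\}^k\cup\{*\}$. The class consists of the constant $1/2$ and the functions $f_\omega$, for $\omega\in\{0,1\}^k$, given by

$$
f_\omega(x)=\tfrac12+\sqrt\Delta\,(-1)^{\omega\cdot x}\ \text{ on the cube},\qquad f_\omega(*)=\tfrac12+\sqrt\Delta .
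$$

Let $\tau_0=\lfloor n/2\rfloor$ and $J=(\tau_0-h_0,\tau_0+2h_0]$. Take $X_i$ uniform on the cube for $i\in J$, and $X_i=*$ otherwise. The responses are independent Bernoulli variables. The regression function changes from $1/2$ to $f_\omega$ at $\tau^*\in\{\tau_0,\tau_0+h_0\}$.

We first check (4). The two regression functions have squared difference $\Delta$ everywhere. In $(\tau^*-h,\tau^*+h]$, we can form $\min(h,h_0)+(h-2h_0)_+\ge h/2$ disjoint pairs of indices that lie on opposite sides of $\tau^*$ and have the same covariate law. Each pair contributes at least $\Delta/2$ to $\mathcal E$, which gives (4).

Now draw $\omega$ uniformly. The data outside $J$ have the same law for both values of $\tau^*$, and are independent of the data in $J$. Let $P_0$ be the law on $J$ under which all responses are fair bits.

The likelihood ratio of one post-change observation relative to $P_0$ is $1+2\sqrt\Delta(2Y-1)(-1)^{\omega\cdot X}$. The product of two such ratios, for $\omega$ and $\omega'$, has $P_0$-mean $1+4\Delta\mathbf 1\{\omega=\omega'\}$. For either value of $\tau^*$, the mixture law on $J$ therefore has $\chi^2$ divergence from $P_0$ at most

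$$
2^{-k}(1+4\Delta)^{2h_0}\le2^{-k}e^{k/3}\le e^{-k/3}.
$$

The two mixtures are thus within total variation distance $e^{-k/6}\le e^{-2}$. Any estimator errs by at least $h_0/2$ with average probability at least $(1-e^{-2})/2>2/5$. $\square$

### S1.6 Proof of Proposition 1

Let $f_0\in\mathcal F_0$ be within $\varepsilon$ of the regression function on $I$, and fix $f\in\mathcal F_0$. At an index $i$, put $a=f(X_i)-\theta_i$ and $a_0=f_0(X_i)-\theta_i$. For $W\sim\mathcal N(\theta_i,\sigma^2)$,

$$
\mathbb E\exp\Big[-\frac{\{W-f(X_i)\}^2-\{W-f_0(X_i)\}^2}{8\sigma^2}\Big]=\exp\Big\{-\frac{a^2-a_0^2}{8\sigma^2}+\frac{(a-a_0)^2}{32\sigma^2}\Big\}\le\exp\Big(\frac{3\varepsilon^2-a^2}{16\sigma^2}\Big).
$$

Average over $i$, using $e^{-y}\le1-16y/17$ for $0\le y\le1/16$, and apply Markov's inequality to the product over the sample. If the mean squared error of $f$ on $I$ exceeds $d/m$, least squares selects $f$ with probability at most

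$$
\exp\Big(\frac{3n\varepsilon^2}{16\sigma^2}-\frac d{17\sigma^2}\Big).
$$

Both $3n\varepsilon^2/(16\sigma^2)$ and $\log|\mathcal F_0|$ are at most $d/(68\sigma^2)$. A union bound completes the proof. $\square$

### S1.7 Proofs of Theorem 5 and Proposition 2

*Proof of Theorem 5.* (a) The algorithm sees the responses only through the bits. Replace the bits of the subsequence one at a time, from last to first, by bits that are conditionally independent with laws $\mathrm{Ber}(\theta_i)$. The replacement at index $i$ changes the joint law of covariates and bits, in total variation, by

$$
\mathbb E\big|\mathbb P(B_i=1\mid X_1,\dots,X_n,B_{i-v},B_{i-2v},\dots)-\theta_i\big| .
$$

By Jensen's inequality, these terms sum to at most $\delta_v$. The final law has the same covariate distribution as the original one, and Theorem 3 applies to it.

(b) By the definition of $\beta(v)$ and induction, the law of the subsequence is within $n'\beta(v)$ in total variation of the product of its marginals. The product law satisfies (1) and has independent covariates. It satisfies Condition 3 with the failure probability increased by at most $n'\beta(v)$. Apply Theorem 3 to it and transfer the conclusion back. $\square$

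*Proof of Proposition 2.* We use the binary-search construction familiar from online learning (Littlestone, 1988). Let $h=n/2$, and let $Y_1,\dots,Y_n$ be independent fair bits. For $i\le h$, set

$$
X_i=X_{h+i}=\sum_{j<i}Y_j2^{-j}+2^{-i},\qquad\vartheta=\sum_{j\le h}Y_j2^{-j}+2^{-h-1}.
$$

Each covariate is a function of earlier responses, so the stated conditional mean is $1/2$.

On the other hand, $Y_i=\mathbf 1\{X_i\le\vartheta\}$ for $i\le h$. Given $\vartheta$, the covariates are deterministic, and (1) holds with a change at $h$ from $\mathbf 1\{\cdot\le\vartheta\}$ to $1/2$. Each of the $h$ distinct covariate values appears once on each side of the change and contributes $1/8$ to $\mathcal E((0,n])$. $\square$
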